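\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\def\nat{\mathbb{N}}
\def\rls{\mathbb{R}}
\def\argmin{\operatornamewithlimits{\arg\min}}
\def\cldom{\operatorname{\overline{dom}}}
\def\cone{\operatorname{Cone}}

\begin{document}
\title[The proximal point algorithm beyond local compactness]{Strong convergence of the proximal point algorithm beyond local compactness: a two-dimensional criterion and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a convex lower semicontinuous function with a minimizer on a complete CAT(0) space, the proximal point algorithm with nonsummable step sizes converges weakly, and it converges strongly if the space is locally compact. We determine how far local compactness can be relaxed for two-dimensional Euclidean complexes with finitely many shapes: the convergence is always strong if and only if the complex contains no flat sector of infinite angle. Already for square complexes this property is complete coanalytic, hence not Borel. We also construct a two-dimensional space, outside the above class, which has the property but loses it when multiplied by a compact convex subset of Hilbert space. The same results hold for gradient flows.
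\end{abstract}

\maketitle

\section{Introduction}

The proximal point algorithm (PPA) of Martinet, Rockafellar, and Br\'ezis and Lions \cite{brezis,martinet,rocka} minimizes a convex lower semicontinuous (lsc) function by applying its resolvents one after another. Ba\v{c}\'ak \cite{bacak} carried it from Hilbert spaces to complete CAT(0) spaces, and proved that both the algorithm and the gradient flow converge weakly to a minimizer whenever there is one. He noted that the convergence is strong in locally compact spaces \cite[Remark 1.7]{bacak}; for the flow see also \cite[Theorem 2.41]{mayer}.

Some hypothesis is needed, by the examples of Baillon \cite{baillon} and G\"uler \cite{guler}. These examples, like the later ones for this and related iterations \cite{bmr,tung,bui,hundal}, live in infinite-dimensional Hilbert space. On the positive side, Ohta \cite{ohta} proved that bounded trajectories have finite length in CAT(0) spaces satisfying certain uniform local bounds, such as trees of bounded degree and books with finitely many sheets. These results leave open the case of finite-dimensional complexes that are not locally finite, which are common in geometric group theory.

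\emph{We find the exact replacement for local compactness among two-dimensional Euclidean complexes with finitely many shapes, and we show that in general even a compact factor can destroy strong convergence.}

\subsection{Proximal point algorithm}
Let $(X,d)$ be a complete CAT(0) space and let $f:X\to(-\infty,\infty]$ be convex, lsc and not identically $\infty.$ Its resolvents and its gradient flow are
$$J_\lambda x=\argmin_{y\in X}\Big[f(y)+\frac{d(x,y)^2}{2\lambda}\Big],\qquad T_tx=\lim_{n\to\infty}\big(J_{t/n}\big)^nx,$$
the latter for $x\in\cldom f.$ By \emph{step sizes} we mean numbers $\lambda_n>0$ with $\sum\lambda_n=\infty.$ The PPA is the iteration $x_n=J_{\lambda_n}x_{n-1}.$

We say that $X$ has \emph{property (SC)} if the PPA converges strongly, that is, in the metric $d,$ for every such $f$ with a minimizer, every starting point and all step sizes.

The proof in \cite{bacak} rests on the fact that $x_n$ is the metric projection of $x_{n-1}$ onto a sublevel set of $f.$ We call $(x_n)$ a \emph{projection sequence} if $x_n=P_{A_n}x_{n-1}$ for some closed convex sets $A_1\supset A_2\supset\cdots$ with nonempty intersection. These sequences decide the matter for all step sizes and for the flow at once.

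\begin{prop}\label{prop:equiv}
Let $X$ be a complete CAT(0) space.
\begin{enumerate}
\item $X$ has (SC) if and only if every projection sequence in $X$ converges. In particular, (SC) passes to closed convex subsets.
\item If $X$ has (SC), then $T_tx$ converges strongly as $t\to\infty,$ for every convex lsc $f$ with a minimizer and every $x\in\cldom f.$
\item If $X$ fails (SC), then for any prescribed step sizes there are a Lipschitz convex function with a minimizer and a starting point for which neither the PPA nor the flow converges strongly.
\end{enumerate}
\end{prop}

\subsection{CAT(0) cones and complexes}
Let $(L,d_L)$ be a metric space, with infinite distances allowed, and put $\angle=\min\{\pi,d_L\}.$ The Euclidean cone $\cone(L)$ is $[0,\infty)\times L,$ with $\{0\}\times L$ collapsed to a point $o,$ and with the metric
$$d\big((r,v),(s,w)\big)^2=r^2+s^2-2rs\cos\angle(v,w).$$
We write $|x|=d(o,x).$ A \emph{taut ray} in $L$ is a map $\gamma:[0,\infty)\to L$ such that
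$$\angle\big(\gamma(s),\gamma(t)\big)=\min\{\pi,|s-t|\},\qquad s,t\geq0.$$
Every geodesic ray is taut, but a taut ray may be bounded.

A \emph{complex} is a piecewise Euclidean polyhedral complex, not necessarily locally finite. It has \emph{finitely many shapes} if its cells fall into finitely many isometry classes. Two-dimensional complexes were used by Lytchak and Petrunin \cite{lp} to exhibit pathologies of the weak topology. We shall need three examples.

\begin{exa}[The spiral]\label{exa:spiral}
Let $S_\rho$ be the closed ball of radius $\rho>0$ about $o$ in $\cone([0,\infty)).$ This flat sector of infinite angle is a complete CAT(0) space, and it fails (SC). Indeed, put $\theta_n=\sum_{k\leq n}1/k$ and $A_n=\{(r,\theta):r\leq\rho,\ \theta\geq\theta_n\}.$ By the distance formula, the projection sequence starting at $(\rho,0)$ is
$$x_n=\Big(\rho\prod_{k\leq n}\cos\tfrac1k,\ \theta_n\Big).$$
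The radii have a positive limit and $\theta_n\to\infty,$ so $(x_n)$ is not Cauchy. The device of turning through angles which are square summable but not summable is borrowed from the Hilbert space examples \cite{genel,hundal}.
\end{exa}

\begin{exa}[Square complexes over graphs]\label{exa:graph}
Let $\mathcal G$ be the set of simple triangle-free graphs with vertex set $\nat.$ It is a closed subset of $\{0,1\}^{\nat\times\nat}.$ For $G\in\mathcal G,$ let $X_G$ consist of those $x\in[0,1]^\nat$ whose support is empty, a vertex of $G,$ or an edge of $G,$ with the length metric. This is a contractible complex made of unit segments and unit squares. The link of the origin is $G$ with edges of length $\pi/2,$ and the other vertex links are stars. Hence $X_G$ is a complete CAT(0) space.
\end{exa}

\begin{exa}[Chains of cut discs]\label{exa:chain}
Let $1\geq\delta_1\geq\delta_2\geq\cdots>0$ with $\delta_k\to0,$ and put $\alpha_k=\pi+\delta_k.$ Take copies $E_k$ of the Euclidean plane, and write $a_k(\theta)=(\cos\theta,\sin\theta)\in E_k.$ Glue the half-line of $E_k$ through $a_k(\alpha_k)$ to the half-line of $E_{k+1}$ through $a_{k+1}(0),$ for every $k.$ The result $Z$ is the cone over a chain of circles of length $2\pi,$ and so is a complete CAT(0) space. Define
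$$D_k=\operatorname{conv}\{a_k(\theta):0\leq\theta\leq\alpha_k\}\subset E_k,\qquad X_\delta=\bigcup_{k\geq1}D_k.$$
Each $D_k$ is slightly more than half of a unit disc. We check in Section~\ref{sec:proof} that $X_\delta$ is closed and convex in $Z.$ It is therefore a bounded two-dimensional complete CAT(0) space, locally compact except at $o.$
\end{exa}

\subsection{Main results}
For two-dimensional complexes with finitely many shapes, the spiral is the only obstruction.

\begin{thm}\label{thm:class}
Let $X$ be a CAT(0) complex of dimension at most two with finitely many shapes. The following are equivalent.
\begin{enumerate}
\item $X$ has (SC). \label{c:sc}
\item $X\times Y$ has (SC) for every locally compact complete CAT(0) space $Y.$ \label{c:prod}
\item $X$ contains no isometric copy of $S_\rho,$ for any $\rho>0.$ \label{c:spiral}
\item No vertex link of $X$ contains a taut ray. \label{c:ray}
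\end{enumerate}
\end{thm}

For instance, the Farey complex with equilateral triangles fails (SC), since its vertex links are lines. For the complexes $X_G$ the criterion is combinatorial. An \emph{induced ray} in a graph is a sequence of distinct vertices $p_0,p_1,\dots$ such that $p_i$ and $p_j$ are adjacent exactly when $|i-j|=1.$

\begin{thm}\label{thm:borel}
For $G\in\mathcal G,$ the complex $X_G$ has (SC) if and only if $G$ has no induced ray. The set of these graphs is a complete coanalytic subset of $\mathcal G.$ In particular, it is not Borel.
\end{thm}

Local compactness and bounds on dimension or curvature are Borel conditions. By Theorem~\ref{thm:borel}, any Borel condition which guarantees strong convergence misses some square complexes in which strong convergence holds.

Without finiteness of shapes, the first two conditions of Theorem~\ref{thm:class} are no longer equivalent.

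\begin{thm}\label{thm:product}
Let $X_\delta$ be as in Example~\ref{exa:chain}.
\begin{enumerate}
\item $X_\delta$ has (SC) if and only if $\sum\delta_k^2=\infty.$ \label{p:one}
\item There is a compact ellipsoid $Y\subset\ell_2,$ depending on $(\delta_k),$ such that $X_\delta\times Y$ fails (SC). \label{p:two}
\end{enumerate}
Thus, for $\delta_k=k^{-1/2},$ the product of a space with (SC) and a compact CAT(0) space fails (SC).
\end{thm}

Two remarks concern the scope of these theorems.

\begin{rem}[Higher dimensions]\label{rem:high}
Let $X$ be a CAT(0) simplicial complex of any dimension with finitely many shapes, in which the link of every simplex has finitely many components. Then $X$ has (SC) if and only if it is locally compact, so in this class Ba\v{c}\'ak's hypothesis cannot be weakened at all. The proof is at the end of Section~\ref{sec:proof}. We do not have a criterion for general complexes of dimension three or more.
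\end{rem}

\begin{rem}[Tangent cones and products]
The tangent cone of $X_\delta$ at $o$ is $Z.$ It fails (SC), because the chain of circles contains a geodesic ray. Hence (SC) does not pass to tangent cones. The compact factor in Theorem~\ref{thm:product} is infinite-dimensional, and we do not know whether (SC) is preserved by products of two finite-dimensional spaces.
\end{rem}

\section{Preliminaries}
Our reference for CAT(0) geometry is \cite{book}. Products carry the $\ell_2$-metric, and $[x,y]$ is the geodesic from $x$ to $y.$ In the first two subsections, $X$ is a complete CAT(0) space.

\subsection{Metric projections and resolvents}
If $A\subset X$ is nonempty, closed and convex, then the distance function $d_A$ is convex, the projection $P_A$ is nonexpansive, and
\begin{equation}\label{eq:pyth}
d(x,P_Ax)^2+d(P_Ax,y)^2\leq d(x,y)^2,\qquad x\in X,\ y\in A;
\end{equation}
see \cite[II.2.4, II.2.5]{book}. We shall build convex sets as follows.

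\begin{lem}\label{lem:glue}
Let $W_1,W_2\subset X$ be closed convex sets whose union is convex. If $B$ is convex and $W_1\cap W_2\subset B\subset W_1,$ then $B\cup W_2$ is convex.
\end{lem}
\begin{proof}
By connectedness, a geodesic from $x\in B$ to $y\in W_2$ contains a point $p\in W_1\cap W_2.$ Then $[x,p]\subset B$ and $[p,y]\subset W_2.$
\end{proof}

The resolvents are nonexpansive, and $(T_t)$ is a semigroup of nonexpansive maps of $\cldom f$ \cite{jost,mayer}. For $p=J_\lambda x$ and any $y\in X,$ we have
$$2\lambda f(p)+d(x,p)^2+d(p,y)^2\leq2\lambda f(y)+d(x,y)^2;$$
see \cite[(13)]{survey}. Let $g$ be convex and $K$-Lipschitz. Apply this inequality to $f$ and to $f+g,$ each time taking for $y$ the resolvent of the other function, and add. This gives
\begin{equation}\label{eq:perturb}
d\big(J^{f+g}_\lambda x,J^f_\lambda x\big)\leq\lambda K.
\end{equation}

\subsection{Weak convergence}\label{subsec:weak}
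A bounded sequence converges weakly to $c$ if, for each of its subsequences $(x_{n_k}),$ the point $c$ minimizes $y\mapsto\limsup_k d(x_{n_k},y).$ Closed convex sets are sequentially weakly closed \cite[Lemma 3.1]{bss}. If $d(x_n,y)$ is nonincreasing for every $y$ in a nonempty closed convex set $C,$ and all weak cluster points of $(x_n)$ lie in $C,$ then $(x_n)$ converges weakly to a point of $C$ \cite[Proposition 3.3]{bss}. Together with \eqref{eq:pyth}, these facts show that a projection sequence converges weakly to a point of $\bigcap A_n.$

\subsection{Cones and links}\label{subsec:links}
The cone over a complete CAT(1) space is a complete CAT(0) space \cite[I.5.9, II.3.14]{book}. A connected complex with finitely many shapes is complete and geodesic. A small ball about any of its points $c$ is isometric to a ball about $o$ in the cone over the link of $c$ \cite[I.7.39, I.7.50]{book}.

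In dimension at most two, each link is a metric graph with finitely many edge lengths. The complex is CAT(0) if and only if it is simply connected and every embedded circle in a vertex link has length at least $2\pi$ \cite[II.5.4--II.5.6]{book}. The link of a point which is not a vertex consists of two points joined by some number of arcs of length $\pi.$

An \emph{edge ray} in a graph is an infinite path $p_0,p_1,\dots$ with distinct vertices, together with its edges.

\begin{lem}\label{lem:taut}
Let $\Gamma$ be an edge ray in a metric graph $L$ with finitely many edge lengths. Suppose that every geodesic of length less than $\pi$ between two vertices of $\Gamma$ lies in $\Gamma.$ Then the arc length parametrization $\gamma$ of $\Gamma$ is a taut ray.
\end{lem}
\begin{proof}
Suppose $d_L(\gamma(s),\gamma(t))<\pi.$ A geodesic between these points can leave and re-enter $\Gamma$ only at vertices, so by assumption it stays in $\Gamma.$ Its length is therefore $|s-t|.$ If instead $d_L(\gamma(s),\gamma(t))\geq\pi,$ then also $|s-t|\geq\pi.$
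\end{proof}

\section{Proofs of the theorems}\label{sec:proof}

We first reduce the problem to projection sequences.

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
If $f$ has a minimizer, a PPA sequence is a projection sequence for the sets $A_n=\{f\leq f(x_n)\}.$ Hence convergence of all projection sequences implies (SC).

Now let $p_k=P_{A_k}p_{k-1}$ be a divergent projection sequence, and fix step sizes $(\lambda_n).$ We construct a function as in (3), which proves both (1) and (3). Choose $\varepsilon>0$ with $\limsup_{k,l\to\infty}d(p_k,p_l)>2\varepsilon.$ Put $w_1=1/2$ and $N_0=0.$ Given $w_k$ and $N_{k-1},$ choose $N_k>N_{k-1}$ such that
$$\tau_k:=\sum_{N_{k-1}<n\leq N_k}\lambda_n\geq\frac{d(p_{k-1},p_k)}{w_k},$$
and put $w_{k+1}=\min\{w_k/2,\ \varepsilon2^{-k-1}/\tau_k\}.$ The function $f=\sum_kw_kd_{A_k}$ is convex and $1$-Lipschitz, and it attains its minimum $0$ on $\bigcap A_k.$ If $f_k$ is the $k$-th partial sum, then $f-f_k$ is $(\varepsilon2^{-k}/\tau_k)$-Lipschitz.

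Let $x\in[p_{k-1},p_k]$ and $D=d(x,p_k)=d_{A_k}(x).$ For $y\in X$ and $s=d(x,y),$
$$f_k(y)+\frac{s^2}{2\lambda}\geq w_k\max\{D-s,0\}+\frac{s^2}{2\lambda}.$$
Equality holds for $y\in[x,p_k],$ since this segment lies in every $A_i$ with $i<k.$ Thus $J^{f_k}_\lambda$ moves $x$ towards $p_k$ by the distance $\min\{\lambda w_k,D\}.$ It follows that any product of resolvents of $f_k$ whose parameters add up to $\tau_k$ sends $p_{k-1}$ to $p_k.$

By \eqref{eq:perturb} and nonexpansiveness, the same product of resolvents of $f$ sends $p_{k-1}$ to within $\varepsilon2^{-k}$ of $p_k.$ Passing to the limit, so does $T_{\tau_k}.$ Starting from $x_0=p_0,$ we obtain by induction
$$d(x_{N_k},p_k)\leq\varepsilon,\qquad d(T_{\tau_1+\dots+\tau_k}x_0,p_k)\leq\varepsilon.$$
Neither sequence is Cauchy.

To prove (2), take any $0=t_0<t_1<\cdots$ tending to infinity and any $\varepsilon>0.$ Choose $n_k$ so that $n_k$ resolvent steps of size $(t_k-t_{k-1})/n_k$ send $T_{t_{k-1}}x$ to within $\varepsilon2^{-k}$ of $T_{t_k}x.$ The PPA which starts at $x$ and takes all these steps in turn converges by (SC), and it has a subsequence which stays within $\varepsilon$ of $(T_{t_k}x).$ Since $\varepsilon$ was arbitrary, $(T_{t_k}x)$ is Cauchy. Since $(t_k)$ was arbitrary, the flow converges.
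\end{proof}

The next two lemmas give a necessary condition and a sufficient condition for the failure of (SC). The first is a variant of the known fact that interpolated proximal sequences are self-contracted \cite{dddl,ohta}.

\begin{lem}\label{lem:path}
If a complete CAT(0) space $X$ fails (SC), there are $c\in X,$ $r>0$ and a continuous path $x:[0,\infty)\to X$ such that
\begin{enumerate}
\item[(a)] $d(x(t),c)$ is nonincreasing and tends to $r;$
\item[(b)] $\liminf_{t\to\infty}d(x(t),y)\geq r$ for every $y\in X;$
\item[(c)] $d(x(t'),y)\leq d(x(t),y)$ whenever $t\leq t'\leq t''$ and $y\in[c,x(t'')].$
\end{enumerate}
\end{lem}
\begin{proof}
Let $x_n=P_{A_n}x_{n-1}$ be a divergent projection sequence, with weak limit $c\in\bigcap A_n.$ Then $d(x_n,c)$ decreases to some $r>0,$ and $d(x_{n-1},x_n)\to0$ by \eqref{eq:pyth}. Let $x(t)$ run along $[x_{n-1},x_n]$ at constant speed for $t\in[n-1,n].$ The definition of weak convergence gives (b).

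Put $A_0=X,$ and for $t\in(n-1,n]$ define
$$A(t)=\{y\in A_{n-1}:d_{A_n}(y)\leq d_{A_n}(x(t))\}.$$
These closed convex sets decrease with $t,$ and $A(t)$ contains $c$ and $x(t).$ If $n-1\leq s\leq t$ and $y\in A(t),$ then
$$d(x(s),y)\geq d_{A_n}(x(s))-d_{A_n}(x(t))=d(x(s),x(t)).$$
So $x(t)=P_{A(t)}x(s),$ and $d(x(t),y)\leq d(x(s),y)$ by \eqref{eq:pyth}. As the sets decrease, the last inequality extends to all $s\leq t.$ This gives (c), and (a) follows by taking $y=c.$
\end{proof}

\begin{lem}\label{lem:approx}
Let $W'$ be a closed convex subset of a complete CAT(0) space $W,$ let $c\in W',$ and let $(p_n)_{n\geq0}$ be a divergent sequence in $W'.$ Suppose that for each $n\geq1$ there are a closed convex set $H_n\subset W$ and a point $q_n\in W$ such that
$$\{c,p_n,p_{n+1},\dots\}\subset H_n,\qquad p_n=P_{H_n}q_n,$$
and that $\sum d(q_n,p_{n-1})<\infty.$ Then $W'$ fails (SC).
\end{lem}
\begin{proof}
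Put $A_n=W'\cap H_1\cap\dots\cap H_n.$ These sets contain $c,$ and $p_n=P_{A_n}q_n$ because $p_n\in A_n\subset H_n.$ Start at $p_N$ and project successively onto $A_{N+1},A_{N+2},\dots.$ By nonexpansiveness, the resulting sequence stays within $\sum_{n>N}d(q_n,p_{n-1})$ of $(p_n)_{n\geq N}.$ If it converged for every $N,$ then $(p_n)$ would be Cauchy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Taking a point for $Y$ shows that \eqref{c:prod} implies \eqref{c:sc}. An isometric copy of $S_\rho$ is closed and convex, so \eqref{c:sc} implies \eqref{c:spiral} by Example~\ref{exa:spiral}. The cone over a taut ray is isometric to $\cone([0,\infty)),$ so \eqref{c:spiral} implies \eqref{c:ray}.

It remains to find a taut ray under the assumption that $X\times Y$ fails (SC), where $Y$ is locally compact. Lemma~\ref{lem:path} provides a path $(x(t),y(t)),$ a point $(c,c')$ and a number $r>0.$

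\emph{Step 1: removing the factor $Y.$} Bounded subsets of $Y$ are relatively compact by the Hopf--Rinow theorem. If $y(t_n)\to c''\neq c'$ for some $t_n\to\infty,$ then the squared distance from $(x(t_n),y(t_n))$ to $(c,c'')$ tends to $r^2-d(c',c'')^2,$ contrary to (b). Hence $y(t)\to c'$ and $r(t):=d(x(t),c)\to r.$ Property (b) now gives
\begin{equation}\label{eq:far}
\liminf_{t\to\infty}d(x(t),p)\geq r,\qquad p\in X.
\end{equation}
Put $\eta(t)=2\sup_{s\geq t}d(y(s),c'),$ so that $\eta(t)\to0.$ Each $p\in[c,x(t'')]$ is the first coordinate of a point on the geodesic from $(c,c')$ to $(x(t''),y(t'')).$ Applying (c) to that point, we get
\begin{equation}\label{eq:almost}
d(x(t'),p)\leq d(x(t),p)+\eta(t),\qquad t\leq t'\leq t'',\ p\in[c,x(t'')].
\end{equation}

\emph{Step 2: passing to the link.} Let $L$ be the link of $c.$ After bisecting its edges, we may assume that each edge has two distinct endpoints. Choose $\rho\in(0,r)$ such that the closed $\rho$-ball about $c$ is a ball in $\cone(L),$ and consider only times so large that $r(t)>\rho.$ The segment $[c,x(t)]$ passes through a point $(\rho,v(t)).$ This point is the projection of $x(t)$ onto the ball, so $v$ is a continuous path in $L.$

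For $w\in L$ and $0<s\leq\rho,$ we have
\begin{equation}\label{eq:first}
0\leq d\big(x(t),(s,w)\big)-r(t)+s\cos\angle(v(t),w)\leq\frac{s^2}{2\rho}.
\end{equation}
Indeed, the CAT(0) law of cosines bounds the squared distance from below by $r(t)^2+s^2-2r(t)s\cos\angle\geq(r(t)-s\cos\angle)^2.$ The triangle inequality through $(\rho,v(t))$ bounds the distance from above by $r(t)-\rho+(\rho^2+s^2-2\rho s\cos\angle)^{1/2},$ and this square root is at most $\rho-s\cos\angle+s^2/(2\rho).$

Combining \eqref{eq:far} with \eqref{eq:first} and letting $s\to0$ gives
$$\liminf_{t\to\infty}\angle(v(t),w)\geq\pi/2,\qquad w\in L.$$
In particular, $v$ eventually stays outside any given compact subset of $L.$ Next, \eqref{eq:almost} for $p=(s,v(t'')),$ together with \eqref{eq:first}, gives
\begin{equation}\label{eq:cos}
\cos\angle(v(t'),v(t''))\geq\cos\angle(v(t),v(t''))-\frac{s}{2\rho}-\frac{\eta(t)+|r(t)-r(t')|}{s}.
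\end{equation}
Since $L$ has finitely many edge lengths, only finitely many numbers below $\pi$ occur as distances between its vertices. Let $\theta<\pi$ be the largest. Choosing first $s$ small and then $t_*$ large in \eqref{eq:cos}, we obtain, for $t_*\leq t\leq t'\leq t'',$
\begin{equation}\label{eq:ball}
d_L(v(t),v(t''))\leq\theta\quad\Longrightarrow\quad d_L(v(t'),v(t''))<\pi.
\end{equation}

\emph{Step 3: erasing loops.} The path $v$ cannot remain in one edge, so it visits a vertex $p_0$ after time $t_*.$ Suppose a visited vertex $p_i$ has been chosen, and let $t_i$ be the time of the last visit to it. Just after $t_i$ the path lies in the interior of one edge at $p_i.$ It must leave this edge, and it can do so only through the other endpoint, which we call $p_{i+1}.$ The times $t_i$ increase strictly, so the vertices $p_i$ are distinct. We obtain an edge ray $\Gamma$ whose arc from $p_i$ to $p_k$ is contained in $v([t_i,t_k]).$

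Suppose that $i<k$ and $d_L(p_i,p_k)<\pi.$ Then $d_L(p_i,p_k)\leq\theta.$ By \eqref{eq:ball}, the arc of $\Gamma$ from $p_i$ to $p_k$ lies in the open ball $B$ of radius $\pi$ about $p_k.$ Any geodesic from $p_i$ to $p_k$ lies in $B$ as well.

The ball $B$ contains no embedded circle. Otherwise, at a point of the circle farthest from $p_k,$ both directions along the circle would begin geodesics to $p_k,$ and the union of these geodesics would contain a circle of length less than $2\pi.$ Hence any geodesic from $p_i$ to $p_k$ coincides with the arc of $\Gamma,$ and $\Gamma$ is taut by Lemma~\ref{lem:taut}. Finally, $c$ is a vertex of $X,$ because the links of other points contain no edge rays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
A star contains no taut ray. By Theorem~\ref{thm:class}, the complex $X_G$ therefore fails (SC) exactly when $G,$ with edges of length $\pi/2,$ contains one. A geodesic of length less than $\pi$ between distinct vertices is a single edge, so an induced ray is taut by Lemma~\ref{lem:taut}. Conversely, a taut ray is injective and locally isometric, so from its first vertex on it is an edge ray. Two of its vertices which are adjacent in $G$ are at distance $\pi/2,$ and hence consecutive. This proves the first assertion.

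The pairs $(G,(p_i))$ such that $(p_i)$ is an induced ray in $G$ form a closed subset of $\mathcal G\times\nat^\nat.$ Thus the graphs without an induced ray form a coanalytic set.

Identify $\nat$ with the set of finite sequences of natural numbers. For a tree $\Theta$ of such sequences, let $G(\Theta)$ be the graph joining each nonempty member of $\Theta$ to its immediate predecessor. The map $\Theta\mapsto G(\Theta)\in\mathcal G$ is continuous. Since $G(\Theta)$ is a forest, all its edge rays are induced, and it has one exactly when $\Theta$ has an infinite branch. The trees with no infinite branch form a complete coanalytic set \cite[27.1, 32.B]{kechris}, and the second assertion follows.
\end{proof}

We turn to the chain of cut discs. Put $e_k=a_k(0),$ so that $e_{k+1}=a_k(\alpha_k),$ and let $F_k$ be the half-line from $o$ through $e_k.$ The angle between $e_k$ and $e_{k+1}$ is $\pi-\delta_k>\pi/2.$ The sets
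$$E_k,\qquad Z_{\leq k}=E_1\cup\dots\cup E_k,\qquad Z_{\geq k}=E_k\cup E_{k+1}\cup\cdots$$
are closed and convex in $Z,$ being cones over convex subgraphs, and $Z_{\leq k}\cap Z_{\geq k+1}=F_{k+1}.$ If $x\in E_j,$ $x'\in E_k$ and $k\geq j+3,$ then
\begin{equation}\label{eq:opp}
d(x,x')=|x|+|x'|.
\end{equation}

By \eqref{eq:opp}, a Cauchy sequence in $X_\delta$ either tends to $o$ or stays in finitely many of the compact sets $D_k.$ So $X_\delta$ is closed. A geodesic from $D_j$ to $D_k,$ where $j<k,$ meets $F_{j+1}$ inside the closed unit ball, hence at a point of $D_j\cap D_{j+1}.$ Induction on $k-j$ shows that $X_\delta$ is convex.

\begin{proof}[Proof of Theorem~\ref{thm:product}\eqref{p:one}]
Assume that $X_\delta$ fails (SC), and take $x(t),$ $c$ and $r$ from Lemma~\ref{lem:path}. By (b), the path eventually stays outside each $D_k.$ Then \eqref{eq:opp} gives $|x(t)|\to r-|c|,$ and (b) forces $c=o.$ Thus $|x(t)|$ decreases to $r.$

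Let $k$ be so large that $x(0)\notin Z_{\geq k}$ and $\sin(\delta_k/2)<r.$ Let $t_k$ be the first time at which the path is in $Z_{\geq k+1},$ and let $s_k$ be the last time before $t_k$ at which it is in $Z_{\leq k-1}.$ Then $s_k<t_k\leq s_{k+1}.$ During $[s_k,t_k]$ the path runs in $D_k$ from $F_k$ to $F_{k+1}.$

Consider two half-lines of $E_k$ issuing from $o$: the one opposite to $e_{k+1},$ and the one through the midpoint of the chord $[e_k,e_{k+1}].$ Their union separates $F_k\setminus\{o\}$ from $F_{k+1}\setminus\{o\}.$ The second meets $D_k$ only within distance $\sin(\delta_k/2)<r$ of $o.$ So the path meets the first, at some time $\tau\in[s_k,t_k].$

Put $\mu=|x(s_k)|$ and $\nu=|x(t_k)|,$ so that $\mu\geq|x(\tau)|\geq\nu\geq r.$ By (c),
$$4\nu^2\leq d(x(\tau),x(t_k))^2\leq d(x(s_k),x(t_k))^2=(\mu+\nu)^2-2\mu\nu(1-\cos\delta_k).$$
Hence $2\mu\nu(1-\cos\delta_k)\leq(\mu-\nu)(\mu+3\nu)\leq4\mu(\mu-\nu),$ and therefore
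$$|x(s_k)|-|x(t_k)|\geq\frac r2(1-\cos\delta_k).$$
The left-hand sides have a finite sum, so $\sum\delta_k^2<\infty.$

Conversely, suppose that $\sum\delta_k^2<\infty.$ For $\sigma\in[\delta_k,\alpha_k],$ the set $B=\{x\in D_k:\langle a_k'(\sigma),x\rangle\geq0\}$ contains $[o,a_k(\theta)]$ for all $\theta\in[\sigma,\alpha_k].$ By Lemma~\ref{lem:glue}, the closed set $H=B\cup\bigcup_{j>k}D_j$ is convex. Every geodesic from $D_k$ to a later disc meets $[o,e_{k+1}]\subset B,$ so $P_H=P_B$ on $D_k.$ In particular,
$$P_H\big(s\,a_k(\sigma-h)\big)=(s\cos h)\,a_k(\sigma),\qquad 0\leq s\leq1,\ 0<h\leq\min\{\sigma,1\}.$$
Start at $e_1,$ and cross each $D_k$ by one such projection with $h=\delta_k$ followed by $4^k$ projections with $h=4^{-k}\pi.$ The distance from $o$ stays at least
$$\prod_k\Big[\cos\delta_k\cdot\big(\cos(4^{-k}\pi)\big)^{4^k}\Big]>0.$$
The sequence diverges by \eqref{eq:opp}, and Lemma~\ref{lem:approx} applies with $c=o$ and $q_n=p_{n-1}.$
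\end{proof}

The loss of radius above has a simple cause. A point which travels along the circular boundary of $D_k$ first moves slightly away from its destination $e_{k+1}.$ We now compensate for this by a simultaneous motion in $\ell_2$ whose amplitude tends to zero. As in Hundal's example \cite{hundal}, that motion runs through quarter circles joining consecutive basis directions.

\begin{proof}[Proof of Theorem~\ref{thm:product}\eqref{p:two}]
\emph{Step 1: the curves.} Let $(u_k)_{k\geq1}$ be the standard basis of $\ell_2.$ Put $\delta_0=1$ and
$$\rho_k=\sqrt{6\delta_{k-1}},\qquad\omega_k=\frac{\pi}{2\alpha_k}\in\Big[\frac13,\frac12\Big],\qquad k\geq1.$$
The sequence $(\rho_k)$ is nonincreasing and tends to $0,$ and
\begin{equation}\label{eq:rho}
6\geq\rho_k^2\geq\rho_k\rho_{k+1}\geq6\delta_k.
\end{equation}
With $\rho_0=\rho_1,$ the ellipsoid $Y=\{y\in\ell_2:\sum_ky_k^2/\rho_{k-1}^2\leq1\}$ is compact. For $\theta\in[0,\alpha_k]$ define
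$$b_k(\theta)=\rho_k\big(\cos(\omega_k\theta)\,u_k+\sin(\omega_k\theta)\,u_{k+1}\big),\qquad z_k(\theta)=\big(a_k(\theta),b_k(\theta)\big).$$
The curve $z_k$ lies in $X_\delta\times Y$ and joins $(e_k,\rho_ku_k)$ to $(e_{k+1},\rho_ku_{k+1}).$ In the Hilbert space $E_k\times\ell_2$ it has constant norm, and $\|z_k'\|,\|z_k''\|\leq2.$

\emph{Step 2: a convex function.} Fix $k,$ and define on $Z$
$$\varphi(x)=\max\big\{0,\ |x|\cos\angle(x,e_{k+1})\big\},\qquad\varphi(o)=0.$$
We claim that $\varphi$ is convex. It is nonnegative and linear on each half-line from $o,$ so it is convex along geodesics through $o.$ For the other geodesics it suffices to check convexity near each point $x\neq o.$

If $\angle(x,e_{k+1})>\pi/2,$ then $\varphi$ vanishes near $x.$ Otherwise $x$ lies in $E_k\cup E_{k+1},$ and on no $F_j$ with $j\neq k+1.$ A small ball about $x$ is then either planar or, if $x\in F_{k+1},$ a ball in the product of a line with a four-legged star. On this ball $|\cdot|\cos\angle(\cdot,e_{k+1})$ is affine; in the second case it is the coordinate along the line. Its positive part is convex, which proves the claim.

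\emph{Step 3: the convex sets.} Fix also $\sigma\in(0,\alpha_k),$ and put $m=\max\{0,\sin(\delta_k-\sigma)\}.$ Then $m\leq\delta_k,$ and $m=0$ unless $\sigma<\delta_k.$ By Step 2, the set
$$U=\big\{(x,y)\in Z_{\geq k}\times\ell_2:\ m\,\varphi(x)\leq\langle b_k'(\sigma),y\rangle\big\}$$
is closed and convex. It is the union of $U_1=U\cap(E_k\times\ell_2)$ and $U_2=U\cap(Z_{\geq k+1}\times\ell_2).$ Define
$$\Pi=\{z\in E_k\times\ell_2:\langle z_k'(\sigma),z\rangle\geq0\},\qquad H_{k,\sigma}=(U_1\cap\Pi)\cup U_2.$$
A point of $U_1\cap U_2$ has the form $(se_{k+1},y)$ with $s\geq0$ and $\langle b_k'(\sigma),y\rangle\geq ms.$ It lies in $\Pi,$ because $\langle a_k'(\sigma),e_{k+1}\rangle=-\sin(\delta_k-\sigma)\geq-m.$ By Lemma~\ref{lem:glue}, the closed set $H_{k,\sigma}$ is convex. It contains $(o,0).$

We next show that $H_{k,\sigma}$ contains $z_k(\theta)$ for $\theta\geq\sigma,$ as well as all the curves $z_j$ with $j>k.$ There are three cases.

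Let $\sigma\leq\theta\leq\alpha_k.$ Then
$$\langle b_k'(\sigma),b_k(\theta)\rangle=\rho_k^2\,\omega_k\sin\big(\omega_k(\theta-\sigma)\big).$$
This number is nonnegative, and if $\theta-\sigma\geq\pi/2$ it is at least $\rho_k^2/6\geq\delta_k.$ The number $m\,\varphi(a_k(\theta))$ is at most $\delta_k,$ and it is positive only if $\sigma<\delta_k$ and $\theta>\pi/2+\delta_k.$ Hence $z_k(\theta)\in U_1.$ The number $\langle a_k'(\sigma),a_k(\theta)\rangle=\sin(\theta-\sigma)$ is at least $-\delta_k,$ and it is negative only if $\theta-\sigma>\pi.$ Hence $z_k(\theta)\in\Pi.$

For the curve $z_{k+1}$ we have
$$\langle b_k'(\sigma),b_{k+1}(\theta)\rangle=\rho_k\rho_{k+1}\,\omega_k\cos(\omega_k\sigma)\cos(\omega_{k+1}\theta)\geq0.$$
The number $m\,\varphi(a_{k+1}(\theta))$ is at most $\delta_k,$ and it is positive only if $\sigma<\delta_k$ and $\theta<\pi/2.$ In that case both cosines are at least $\cos(\pi/4),$ so the displayed quantity is at least $\rho_k\rho_{k+1}/6\geq\delta_k$ by \eqref{eq:rho}. Hence $z_{k+1}(\theta)\in U_2.$

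For $j\geq k+2,$ both $\varphi(a_j(\theta))$ and $\langle b_k'(\sigma),b_j(\theta)\rangle$ vanish, so $z_j(\theta)\in U_2.$

Finally, for $h>0,$
\begin{equation}\label{eq:proj}
P_{H_{k,\sigma}}\big(z_k(\sigma)-hz_k'(\sigma)\big)=z_k(\sigma),
\end{equation}
where the difference is formed in $E_k\times\ell_2.$ Indeed, $z_k(\sigma)$ is the nearest point of $\Pi,$ since $\langle z_k'(\sigma),z_k(\sigma)\rangle=0.$ As $a_k(\sigma)\notin Z_{\geq k+1},$ the set $H_{k,\sigma}$ is contained in $\Pi$ near $z_k(\sigma).$ So $z_k(\sigma)$ minimizes the distance locally on $H_{k,\sigma},$ and by convexity it does so globally.

\emph{Step 4: a divergent sequence.} Put $h_k=2^{-k}\alpha_k.$ List the points $z_k(ih_k),$ for $k\geq1$ and $0\leq i<2^k,$ in the lexicographic order of $(k,i)$ as $p_0,p_1,\dots.$ This sequence diverges, because the first coordinate of $z_k(0)$ is $e_k$ and $d(e_k,e_{k+1})>1.$ We apply Lemma~\ref{lem:approx} with $W=Z\times\ell_2,$ $W'=X_\delta\times Y$ and $c=(o,0).$

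If $p_n=z_k(\sigma)$ with $\sigma=ih_k>0,$ take $H_n=H_{k,\sigma}$ and $q_n=z_k(\sigma)-h_kz_k'(\sigma).$ Step 3 gives the required inclusion, \eqref{eq:proj} gives $P_{H_n}q_n=p_n,$ and Taylor's formula gives $d(q_n,p_{n-1})\leq h_k^2.$

If $p_n=z_k(0)$ with $k\geq2,$ take
$$H_n=Z\times\{y\in\ell_2:\|y\|\leq\rho_k\},\qquad q_n=z_{k-1}(\alpha_{k-1})=(e_k,\rho_{k-1}u_k).$$
Then $H_n$ contains $c,p_n,p_{n+1},\dots,$ we have $P_{H_n}q_n=p_n,$ and $d(q_n,p_{n-1})\leq2h_{k-1}.$

Altogether $\sum_nd(q_n,p_{n-1})\leq\sum_k(2^kh_k^2+2h_k)<\infty.$ By Lemma~\ref{lem:approx}, the space $X_\delta\times Y$ fails (SC).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:high}]
Local compactness implies (SC) by \cite[Remark 1.7]{bacak}. If $X$ is not locally compact, then some vertex has a link with infinitely many simplices. Choose a simplex $\sigma$ of maximal dimension among those with this property, and let $L$ be its link.

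The link of a vertex of $L$ is the link in $X$ of a simplex of larger dimension, so $L$ is locally finite. Since $L$ has finitely many components, one of them is infinite. That component is a complete, locally compact, noncompact geodesic space, and so contains a geodesic ray. A small ball about an interior point of $\sigma$ is isometric to a ball about the origin in $\rls^{\dim\sigma}\times\cone(L).$ Hence $X$ contains some $S_\rho$ and fails (SC).
\end{proof}

\end{document}
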